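# The Gain of Convex-Unit Transport Maps over Gaussian Approximation in Bayesian Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Wang and Yang sample from a posterior by pushing a standard Gaussian through the gradient of a maximum of $L$ local potentials, each a sum of $M$ convex ridge units. We ask how far this sampler can improve on the best Gaussian approximation. Consider a strongly log-concave posterior in dimension $p$, based on $n$ observations, with dimension-free bounds on derivatives of orders two to four and with $p/n$ small. The Gaussian Kullback–Leibler error is $O(p^2/n)$. We prove that the sampler lowers it by at most a constant times $(p^2/n)^{2/3}+(p^2\log(2L)/n)^{1/2}$, whatever the width, weights and convex activations. Suppose further that $p^2/n$ is large and the Gaussian error has this order, as in a nonlinear regression model that we construct. Then tanh units attain the exponent $2/3$, and for $L=1$ we find the order of the optimal gain at every width $M\ge p^3$. Halving the error of such a posterior requires $L\ge\exp(cp^2/n)$ at any width, and $L\ge\exp(cp)$ if $\log M<cp^2/n$.

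## 1 Introduction

Bayesian inference on a parameter $\theta\in\mathbb R^p$ from $n$ observations requires draws from a posterior

$$\pi_n(\theta)\propto\exp\{-n\ell(\theta)\},\tag{1}$$

where $\ell$ combines the likelihood and the prior, and the normalizing constant is unknown. A cheap option is to replace $\pi_n$ by a Gaussian. In smooth models, Gaussian variational inference has total variation error $O(p/\sqrt n)$ [14], and the condition $p^2\ll n$ is in general necessary for the Laplace approximation [12]. A more flexible option is to learn a map that transports a reference distribution to $\pi_n$ by minimizing a Kullback–Leibler (KL) divergence [8, 15].

Li, Han, Wang and Yang [16] target the optimal transport (OT) map. They write its potential as a maximum of $L$ sums of $M$ convex ridge units, and observe that these functions approximate every convex function as $L$ and $M$ grow. Their quantitative guarantee concerns only affine maps and nearly Gaussian posteriors [16, Section 4.1]. This leaves open how much the nonlinear class gains over the affine one. The question matters most when $p\ll n\ll p^2$, where the posterior concentrates but Gaussian approximation can fail.

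We study this question for smooth, strongly log-concave posteriors with $p/n$ small. The affine KL error is then $O(p^2/n)$, and a nonlinear regression model attains this order (Theorem 3). For every posterior that attains it, with $p^2/n$ large, the largest possible reduction of the error has order

$$\min\Big\{\frac{p}{\sqrt n}\sqrt{\log M},\ \Big(\frac{p^2}{n}\Big)^{2/3}\Big\},\tag{2}$$

provided $M\ge p^3$ and $\log L\le\min\{\log M,(p^2/n)^{1/3}\}$ (Corollary 1). Thus the benefit of width saturates at a vanishing fraction of the error. For these posteriors, if $p\ll n\ll p^2$ and $\log L\ll p^2/n$, any fitted map that does at least as well as the best Gaussian produces a distribution whose total variation distance from $\pi_n$ tends to one (Corollary 2).

It is known that sums of convex ridge functions are not universal. For homogeneous functions, this reflects the existence of convex bodies that are not zonoids [4]. An explicit counterexample appears in [11, Appendix A], and related network classes are studied in [1, 5]. These results do not quantify the error for a smooth, nearly quadratic potential in high dimension. Hermite expansions have been used to bound from below the width and norm of ridge sums that approximate diffusion scores [7]. The obstruction found here comes from convexity of the individual units, and it persists when width and weights are unrestricted. By contrast, under further smoothness, compositions of polynomial maps reach total variation error of order $p^{r+1}/n^r$ for each fixed $r$, up to logarithmic factors [13].

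Section 2 introduces the map class and the Gaussian benchmark. Section 3 states the bounds on the gain and the matching construction. Section 4 applies them to a statistical model, and Section 5 discusses what remains open. All proofs are in the Appendix.

**Notation.** Let $\mu=\mathcal N(0,I_p)$ and $X\sim\mu$. For a function $F$ on $\mathbb R^p$, $\mathbb EF$ means $\mathbb EF(X)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or tensor. We write $\|\cdot\|_F$ for the Frobenius norm, $\|F\|_\mu^2=\mathbb E\|F\|_F^2$, and $J_F$ for the Jacobian. A third-order tensor satisfies $\|U\|_F\le p\|U\|$. Positive constants $c,C$ may change between occurrences. Throughout,

$$\Gamma=p/\sqrt n .$$

## 2 Convex-Unit Maps and Gaussian Approximation

This section defines the transport class and describes the error of the best affine map, against which the class will be measured.

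### 2.1 The transport map class

Let $\mathcal U_{L,M}$ consist of the functions

$$u=\max_{k\le L}u_k,\qquad u_k(x)=\sum_{j=1}^Mf_{kj}(\langle\alpha_{kj},x\rangle)+\langle b_k,x\rangle+c_k,\tag{3}$$

where the $\alpha_{kj}$ are unit vectors and the $f_{kj}:\mathbb R\to\mathbb R$ are arbitrary convex functions. Put $\mathcal U_{L,\infty}=\bigcup_M\mathcal U_{L,M}$.

The units of [16, Section 3.1] are antiderivatives of bounded increasing activations, so their class is contained in (3). Their tanh activation gives the subclass $\mathcal U^{\tanh}_{L,M}$, whose ridge terms are $\log\cosh(\langle\alpha,x\rangle+w)$ with $\alpha\in\mathbb R^p$ and $w\in\mathbb R$. Their implementation averages the gradients $\nabla u_k$ with softmax weights. The resulting map is the gradient of $\gamma^{-1}\log\sum_ke^{\gamma u_k}$. We denote the set of these potentials, over all $\gamma>0$, by $\mathcal U^{\rm soft}_{L,M}$.

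For a convex potential $u$, define its error and its *gain* by

$$\mathcal E(u)=d_{\rm KL}\big((\nabla u)_\#\mu\,\|\,\pi_n\big),\qquad G(u)=\mathcal E_{\rm aff}-\mathcal E(u),$$

where $\mathcal E_{\rm aff}$ is the minimum of $d_{\rm KL}(\cdot\,\|\,\pi_n)$ over Gaussian distributions. Let $T_{\rm aff}$ be the affine OT map from $\mu$ to the minimizing Gaussian. Its potential belongs to $\mathcal U_{1,p}$.

### 2.2 Regular posteriors and the affine error

We call the posterior (1) *$\kappa$-regular*, for $\kappa\ge1$, if $\ell\in C^4(\mathbb R^p)$ and, at every point,

$$\kappa^{-1}I\preceq\nabla^2\ell\preceq\kappa I,\qquad\|\nabla^3\ell\|\le\kappa,\qquad\|\nabla^4\ell\|\le\kappa .$$

The affine error is governed by the averaged skewness tensor

$$S=n^{-1/2}\,\mathbb E\,\nabla^3\ell(T_{\rm aff}(X)).$$

**Lemma 1 (Size of the affine error).** *For a $\kappa$-regular posterior, with constants depending only on $\kappa$, we have $\mathcal E_{\rm aff}\le C\Gamma^2$ and*

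$$c\,\|S\|_F^4/\Gamma^2\ \le\ \mathcal E_{\rm aff}\ \le\ C\big(\|S\|_F^2+p^3/n^2\big).$$

The proof uses the cancellation of low-order Hermite terms at the Gaussian optimum, an idea of Katsevich and Rigollet [14]. When $p/n$ is small, the lemma says that the affine error has the largest possible order exactly when $\|S\|_F$ has order $\Gamma$.

## 3 The Gain over Affine Maps

We first bound the gain for every regular posterior. We then show that the dependence on width is attained whenever the affine error has order $p^2/n$.

### 3.1 Upper bounds on the gain

**Theorem 1.** *There are $c,C>0$, depending only on $\kappa$, with the following property. Let $\pi_n$ be $\kappa$-regular with $p\le cn$, and let $u\in\mathcal U_{L,M}$ satisfy $G(u)\ge0$. Then*

$$G(u)+n\|\nabla u-T_{\rm aff}\|_\mu^2$$

*is at most $C$ times each of the following quantities:*

$$\text{(a)}\ \ \Gamma\sqrt{\log(2LM)},\qquad\text{(b)}\ \ \Gamma^{4/3}+\Gamma\sqrt{\log(2L)},\qquad\text{(c)}\ \ \Gamma\sqrt{\log(2M)}+\frac pn\log L+\frac{p^3}{n^2}.$$

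*For $u\in\mathcal U^{\rm soft}_{L,M}$, bounds* (a) *and* (b) *hold after replacing $L$ by $Lp$ inside the logarithms and adding $L\sqrt{p/n}$.*

Each part is a lower bound on the KL error of every map in the class, however it is trained. Bound (b) does not involve the width. Bound (c) shows that at moderate width the maximum contributes very little, even when $L$ is nearly exponential in $p$.

**Remark 1 (Origin of the exponent).** Informally, a unit produces skewness by placing its curvature at an offset $\langle\alpha,x\rangle\approx\lambda$. The total curvature is fixed by the posterior variance, so the resulting gain is about $\lambda\Gamma$. Since every unit has nonnegative curvature, the same offsets inflate $\mathbb E[X^\top\nabla^2u\,X]$ by a factor $\lambda^2$, and no other unit can cancel this. The inflation costs about $\lambda^4$ in KL divergence. The difference $\lambda\Gamma-\lambda^4$ is largest at $\lambda\asymp\Gamma^{1/3}$.

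### 3.2 A matching construction

**Theorem 2.** *For $\kappa\ge1$ and $\delta>0$, there is $c>0$ with the following property. Suppose that $\pi_n$ is $\kappa$-regular and*

$$\mathcal E_{\rm aff}\ge\delta p^2/n,\qquad p/c\le n\le cp^2.\tag{4}$$

*Then for every $M\ge p^3$, some $u\in\mathcal U^{\tanh}_{1,M}$ satisfies*

$$G(u)\ge c\min\big\{\Gamma\sqrt{\log M},\ \Gamma^{4/3}\big\}.$$

The ridge directions are drawn from an explicit distribution whose third moment is a negative multiple of $S$. Combining the two theorems gives the following.

**Corollary 1 (Optimal gain and necessary size).** *Let $\pi_n$ be $\kappa$-regular and satisfy* (4) *with $c=c(\kappa,\delta)$ small enough.*

1. *If $p^3\le M\le\infty$ and $\log L\le\min\{\log M,(p^2/n)^{1/3}\}$, then the supremum of $G$ over $\mathcal U_{L,M}$, or over $\mathcal U_{L,M}^{\tanh}$, lies between two positive multiples of* (2). *The multiples depend only on $\kappa$ and $\delta$.*
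2. *If $u\in\mathcal U_{L,M}$ has $\mathcal E(u)\le\mathcal E_{\rm aff}/2$, then $\log L\ge cp^2/n$. Moreover, either $\log M\ge cp^2/n$ or $\log L\ge cp$.*

## 4 Applications in Bayesian Inference

This section verifies condition (4) in a statistical model and describes what it implies for the fitted sampler.

### 4.1 Nonlinear regression with generic curvature

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. For a symmetric third-order tensor $\Xi$, consider the model

$$Z_1,\dots,Z_n\mid\theta\overset{\rm iid}{\sim}\mathcal N\big(\theta+\varepsilon g(\theta),I_p\big),\qquad g(\theta)=\psi(\|\theta\|^2)\,\Xi[\theta,\theta,\cdot],\qquad\theta\sim\mathcal N(0,I_p).\tag{5}$$

**Theorem 3.** *There is $\varepsilon>0$, depending only on $\psi$, such that for every $\rho>0$ there are $c,\delta>0$ with the following property. Suppose that $\|\Xi\|\le1$, $\|\Xi\|_F\ge\rho p$, $p\le cn$, and the true parameter has norm at most $c$. Then, with probability at least $1-e^{-cn}$, the posterior in* (5) *is $3$-regular and $\mathcal E_{\rm aff}\ge\delta p^2/n$.*

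*For an absolute constant $\rho$, such tensors exist in every dimension. A symmetric tensor with otherwise independent, uniformly signed entries $\pm\rho/\sqrt p$ qualifies with probability at least $1-e^{-p}$.*

This posterior has one mode and a bounded condition number. The number of local potentials it needs therefore cannot be read off from the number of modes.

### 4.2 Consequences for the fitted sampler

Let $T^*$ be the OT map from $\mu$ to $\pi_n$.

**Corollary 2 (Failure beyond the Gaussian regime).** *Fix $\kappa$ and $\delta$. Consider a sequence of $\kappa$-regular posteriors with $\mathcal E_{\rm aff}\ge\delta p^2/n$, $p/n\to0$ and $p^2/n\to\infty$. Let $\widehat T=\nabla\widehat u$ satisfy $\mathcal E(\widehat u)\le\mathcal E_{\rm aff}$, and assume one of the following:*

- *$\widehat u\in\mathcal U_{L,\infty}$ with $\log L=o(p^2/n)$;*
- *$\widehat u\in\mathcal U_{L,M}$ with $\log M=o(p^2/n)$ and $\log L=o(p)$;*
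- *$\widehat u\in\mathcal U^{\rm soft}_{L,M}$ with $M$ arbitrary, $L=o(p^{3/2}/\sqrt n)$ and $\log p=o(p^2/n)$.*

*Then*

$$\frac{\mathcal E(\widehat u)}{\mathcal E_{\rm aff}}\to1,\qquad\frac{\|\widehat T-T_{\rm aff}\|_\mu}{\|T^*-T_{\rm aff}\|_\mu}\to0,\qquad d_{\rm TV}(\widehat T_\#\mu,\pi_n)\to1 .$$

The fitted map thus recovers a vanishing part of the difference between the OT map and the best affine map.

## 5 Discussion

For regular posteriors with $p/n$ small and a large Gaussian error of order $p^2/n$, unlimited width lowers the KL error by order $(p^2/n)^{2/3}$. Taking a maximum of up to $\exp\{(p^2/n)^{1/3}\}$ local potentials does not change this order. These conclusions concern the KL objective with a standard Gaussian reference. They do not address the multimodal targets for which the maximum was designed, and we do not claim that every regular model satisfies (4).

Two questions remain open. We do not know whether $\log L\ge cp$ is necessary to halve the error at unlimited width. For the softmax class, our bound is informative only when $L\ll p^{3/2}/\sqrt n$, and we do not know the optimal gain for larger $L$.

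## References

1. E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
2. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
3. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
4. E. D. Bolker. A class of convex bodies. *Trans. Amer. Math. Soc.* 145, 1969.
5. S. Chaudhari, S. Pranav and J. M. F. Moura. Gradient networks. arXiv:2404.07361.
6. D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.
7. E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875.
8. T. A. El Moselhy and Y. M. Marzouk. Bayesian inference with optimal maps. *J. Comput. Phys.* 231, 2012.
9. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.
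10. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
11. J. Haubner, O. Hellan, M. Zeinhofer and M. Kuchta. Learning mesh motion techniques with application to fluid-structure interaction. arXiv:2206.02217.
12. A. Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.
13. A. Katsevich and A. Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
14. A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52, 2024.
15. S. Kim, R. Ma, D. Mesa and T. P. Coleman. Efficient Bayesian inference methods via convex optimization and optimal transport. *IEEE ISIT*, 2013.
16. K. Li, W. Han, Y. Wang and Y. Yang. An optimal transport-based generative model for Bayesian posterior sampling. arXiv:2504.08214.
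17. R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
18. I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.
19. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

## Appendix: Proofs

### A.1 Preliminaries

We use the following standard facts [2, 19]. The Gaussian Poincaré inequality states that $\|F-\mathbb EF\|_\mu\le\|J_F\|_\mu$. A centered $1$-Lipschitz function $g$ satisfies $\mathbb Ee^{tg}\le e^{t^2/2}$. If $\pi\propto e^{-V}$ with $\nabla^2V\succeq\kappa^{-1}I$, and $\mathcal I=\int\|\nabla\log(d\nu/d\pi)\|^2d\nu$, then the Talagrand, log-Sobolev and HWI inequalities give

$$W_2^2(\nu,\pi)\le2\kappa\,d_{\rm KL}(\nu\|\pi),\qquad d_{\rm KL}(\nu\|\pi)\le\tfrac\kappa2\mathcal I,\qquad d_{\rm KL}(\nu\|\pi)\le W_2(\nu,\pi)\sqrt{\mathcal I}.\tag{6}$$

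**Rescaling.** Multiply $\theta$ and all potentials by $\sqrt n$. This preserves KL divergences and the classes $\mathcal U_{L,M}$ and $\mathcal U_{L,M}^{\rm soft}$. The posterior becomes $\pi\propto e^{-V}$ with $V(y)=n\ell(y/\sqrt n)$, so

$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad\|\nabla^3V\|\le\kappa/\sqrt n,\qquad\|\nabla^4V\|\le\kappa/n .$$

Write $T_0(x)=\sqrt n\,T_{\rm aff}(x)=m+Ax$, so that $S=\mathbb E\nabla^3V(T_0)$. The pair $(m,A)$ minimizes the strictly convex, coercive function $\mathbb EV(m+AX)-\log\det A$ over $A\succ0$. Its first-order conditions are

$$\mathbb E\nabla V(T_0)=0,\qquad\mathbb E\nabla^2V(T_0)=A^{-2};$$

see also [14]. In particular, $\kappa^{-1/2}I\preceq A\preceq\kappa^{1/2}I$.

**The residual.** Put $R(x)=\nabla V(T_0(x))-A^{-1}x$ and $\beta=\kappa^2/\sqrt n$. Then

$$\mathbb ER=0,\qquad\mathbb EJ_R=0,\qquad\|J_R\|\le C,\qquad\|J_R(x)-J_R(y)\|\le\beta\|x-y\|.$$

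Hence $R$ is orthogonal in $L^2(\mu)$ to all affine maps, and

$$\|R\|_\mu^2\le\|J_R\|_\mu^2\le2\beta^2p^2\le C\Gamma^2.\tag{7}$$

Let $R_2$ be the projection of $R$ on the Hermite polynomials of degree two. Since $\mathbb E\nabla^2R=S[\cdot,A\cdot,A\cdot]$, we have

$$\|R_2\|_\mu^2=\tfrac12\|\mathbb E\nabla^2R\|_F^2\asymp\|S\|_F^2,\qquad\|R-R_2\|_\mu^2\le\|\nabla^2R-\mathbb E\nabla^2R\|_\mu^2\le Cp^3/n^2.\tag{8}$$

The second estimate uses the Poincaré inequality twice, followed by $\|U\|_F\le p\|U\|$ and the bound on $\nabla^4V$.

**Lemma 2 (Perturbing the affine map).** *Let $F\in C^1(\mathbb R^p;\mathbb R^p)$ satisfy $\|J_F\|_\mu<\infty$, $\mathbb EF=0$ and $J_F+J_F^\top\succeq-A$. Then*

$$d_{\rm KL}\big((T_0+F)_\#\mu\,\|\,\pi\big)\le\mathcal E_{\rm aff}+\mathbb E\langle R,F\rangle+2\kappa\|J_F\|_\mu^2 .$$

*Proof.* The map $T_0+F$ is strongly monotone, hence injective. Put $N=A^{-1/2}J_FA^{-1/2}$. By change of variables, the divergence minus $\mathcal E_{\rm aff}$ equals

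$$\mathbb E\big[V(T_0+F)-V(T_0)-\log\det(I+N)\big].$$

The difference of the $V$ terms is at most $\langle\nabla V(T_0),F\rangle+\kappa\|F\|^2/2$. Adding a skew-symmetric matrix to a positive definite matrix does not decrease its determinant. Also, $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. Therefore

$$\log\det(I+N)\ge\operatorname{tr}N-\kappa\|J_F\|_F^2.$$

Finally, use $\mathbb E\operatorname{tr}N=\mathbb E\langle A^{-1}X,F\rangle$ and $\|F\|_\mu\le\|J_F\|_\mu$. ∎

**Nonsmooth potentials.** Let $u:\mathbb R^p\to\mathbb R$ be convex with $\mathcal E(u)<\infty$. By (6), $\nabla u\in L^2(\mu)$, and so $u\in L^2(\mu)$. Let $H$ be its almost-everywhere (Alexandrov) Hessian. The distributional Hessian of $u$, multiplied by the Gaussian density, is a measure

$$\mathsf H=H\,d\mu+\Sigma,$$

where $\Sigma$ is singular and positive semidefinite.

The pushforward $(\nabla u)_\#\mu$ has a density $q$. By [17, Theorem 4.4], $q(\nabla u)\det H$ equals the Gaussian density almost everywhere. Thus $H\succ0$ almost everywhere, and $\mathcal E(u)=\mathbb E[V(\nabla u)-\log\det H]$ up to a constant independent of $u$.

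For a matrix field $Q$, put $(\partial^*Q)_i=\sum_j(x_jQ_{ij}-\partial_jQ_{ij})$. If $Q$ is locally Lipschitz and it and its derivatives grow at most polynomially, then $\mathbb E\,\partial^*Q=0$ and

$$\int\langle Q,d\mathsf H\rangle=\mathbb E\langle\nabla u-m,\partial^*Q\rangle.\tag{9}$$

For compactly supported $Q$, this follows from the definition by mollification. Cutoffs and monotone convergence extend it to nonnegative multiples of $I$, which shows that $\mathsf H$ has all moments. Dominated convergence gives the general case.

Define

$$D=\|\nabla u-T_0\|_\mu,\qquad B=\operatorname{tr}(A^{-1}H)-p-\log\det(A^{-1}H),\qquad s=\operatorname{tr}\big(A^{-1}\Sigma(\mathbb R^p)\big).$$

Both $B$ and $s$ are nonnegative. The first inequality below expresses the known convexity of the objective in the potential [15, 17], using the computation of [6].

**Lemma 3 (Constraints on a convex potential).** *If $p\le n$ and $G(u)\ge0$, then $D\le C\sqrt p$ and*

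$$G(u)+D^2/(2\kappa)+\mathbb EB+s\le-\mathbb E\langle R,\nabla u\rangle,\tag{10}$$

$$\int\chi\,d(\operatorname{tr}\mathsf H)\le Cp\,(1+\mathbb E\chi)\quad\text{for every 1-Lipschitz }\chi\ge0,\tag{11}$$

$$\mathbb E[X^\top HX]\le Cp\,(1+D).\tag{12}$$

*Proof.* Put $F=\nabla u-T_0$. Strong convexity of $V$ gives

$$-G(u)\ge\mathbb E\langle\nabla V(T_0),F\rangle+D^2/(2\kappa)+\mathbb EB-\mathbb E\operatorname{tr}(A^{-1}H)+p .$$

By (9) with $Q=A^{-1}$,

$$\mathbb E\operatorname{tr}(A^{-1}H)+s=p+\mathbb E\langle A^{-1}X,F\rangle.$$

This proves (10), since $\mathbb E\langle R,F\rangle=\mathbb E\langle R,\nabla u\rangle$. It also yields $D\le2\kappa\|R\|_\mu\le C\sqrt p$, and hence $\|\nabla u-m\|_\mu\le C\sqrt p$.

For (11), take $Q=\chi I$, so that $\partial^*Q=\chi x-\nabla\chi$. Concentration gives $(\mathbb E\chi^4)^{1/4}\le\mathbb E\chi+C$. Thus $\|\partial^*Q\|_\mu\le C\sqrt p\,(1+\mathbb E\chi)$, and Cauchy–Schwarz applies.

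For (12), take $Q=xx^\top$. Then $\partial^*Q=(\|x\|^2-p-1)x$ and $\|\partial^*Q\|_\mu^2=p(2p+5)$. The right side of (9) is therefore at most $\operatorname{tr}A+D\sqrt{p(2p+5)}$. ∎

### A.2 Proof of Lemma 1

The relative Fisher information of $(T_0)_\#\mu$ with respect to $\pi$ is $\|R\|_\mu^2$. Both upper bounds follow from (6)–(8).

For $0\le t\le c$, Lemma 2 with $F=-tR$ gives

$$0\le\mathcal E_{\rm aff}-t\|R\|_\mu^2+Ct^2\Gamma^2.$$

By (7), we may take $t$ to be a small constant times $\|R\|_\mu^2/\Gamma^2$. Then $\mathcal E_{\rm aff}\ge c\|R\|_\mu^4/\Gamma^2$, and $\|R\|_\mu\ge\|R_2\|_\mu\ge c\|S\|_F$. ∎

### A.3 Proof of Theorem 1

We bound the right side of (10). Part 1 isolates the contribution of the ridge units, and Parts 2–4 estimate it in three ways.

**Part 1: Reduction to the ridge units.** For the hard maximum, let $K(x)$ be the smallest maximizing index and $\omega_k=\mathbf 1\{K=k\}$. For the softmax, let $\omega_k=e^{\gamma(u_k-u)}$. Almost everywhere,

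$$H=H_0+H_1,\qquad H_0=\sum_{k,j}\omega_kf_{kj}''\,\alpha_{kj}\alpha_{kj}^\top,$$

where $f''_{kj}\ge0$ is evaluated at $\langle\alpha_{kj},x\rangle$. For the hard maximum, $H_1=0$, because $u$ and $u_k$ have the same second-order expansion at almost every point where they agree. For the softmax,

$$H_1=\gamma\sum_k\omega_k(\nabla u_k-\nabla u)(\nabla u_k-\nabla u)^\top$$

is positive semidefinite of rank at most $L$. Put $L'=0$ in the first case and $L'=L$ in the second.

Since $t\le2+2(t-1-\log t)$ for $t>0$, any $d$ eigenvalues of $A^{-1/2}HA^{-1/2}$ sum to at most $2d+2B$. As $0\preceq H_1\preceq H$, it follows that

$$\operatorname{tr}H\le C(p+B),\qquad\operatorname{tr}H_1\le C(L'+B).\tag{13}$$

Let $\tau$ be a matrix field with $\mathbb E\tau=0$ that is $\beta$-Lipschitz in operator norm. With $\chi_0(x)=(\|x\|-\sqrt p)_+$, we have $\mathbb E\chi_0\le C$ and

$$\|\tau(x)\|\le\beta\,\mathbb E\|x-X\|\le\beta\big(2\sqrt p+\chi_0(x)\big).\tag{14}$$

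Apply (9) to $\tau$, and bound the terms containing $\Sigma$ and $H_1$ by (11), (13) and (14). This gives

$$|\mathbb E\langle\partial^*\tau,\nabla u\rangle|\le|\mathbb E\langle\tau,H_0\rangle|+C\Delta+CL'\sqrt{p/n},\qquad\Delta:=\Gamma+\sqrt{p/n}\,(\mathbb EB+s).\tag{15}$$

When $p/n$ is small, the second summand of $C\Delta$ is absorbed by half of $\mathbb EB+s$ in (10). We make this absorption in each part below.

In Parts 2 and 3 we use the Malliavin–Stein kernel [18]

$$\tau(x)=\int_0^1\mathbb E\,J_R\big(tx+\sqrt{1-t^2}\,X\big)\,dt .$$

It is centered and $\beta$-Lipschitz. Its $i$th row is $\nabla(-\mathcal L)^{-1}R_i$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator, so $\partial^*\tau=R$. Each function $g_{kj}=\beta^{-1}\alpha_{kj}^\top\tau\alpha_{kj}$ is centered and $1$-Lipschitz, and

$$\langle\tau,H_0\rangle=\beta\sum_{k,j}\omega_kf''_{kj}\,g_{kj}.\tag{16}$$

**Part 2: Bound (a).** The function $\chi=\max_{k,j}|g_{kj}|$ is $1$-Lipschitz, and $\mathbb E\chi\le\sqrt{2\log(2LM)}$. By (16) and (11),

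$$|\mathbb E\langle\tau,H_0\rangle|\le\beta\,\mathbb E[\chi\operatorname{tr}H]\le C\Gamma\sqrt{\log(2LM)}.$$

Together with (10) and (15), this proves (a) for both classes.

**Part 3: Bound (b).** We first control the curvature of the local potentials, including the curvature at points where they are inactive. Put

$$a_k=\sum_j\mathbb Ef''_{kj},\qquad\bar\omega_k=\mathbb E\omega_k,\qquad\bar a=\sum_k\bar\omega_ka_k.$$

For a convex $v\in L^2(\mu)$, testing its distributional Laplacian against cutoffs of the Gaussian density shows that its Gaussian-weighted mass is $\mathbb E[v(X)(\|X\|^2-p)]$. This applies to each $u_k$, which lies between an affine function and $u$.

Suppose that $\bar u=\sum_k\bar\omega_ku_k+\text{const}$ satisfies $\bar u\le u$. Using (11) with $\chi=1$ and the inequality $p-\|X\|^2\le p$, we obtain

$$\bar a\le\mathbb E\big[u\,(\|X\|^2-p)\big]+\mathbb E\big[(u-\bar u)(p-\|X\|^2)\big]\le Cp+p\,\mathbb E(u-\bar u).\tag{17}$$

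For the hard maximum, take the constant to be zero. The law of $X$ given $K=k$ has divergence $\log(1/\bar\omega_k)$ from $\mu$. By Talagrand's inequality, there is $X'\sim\mu$, independent of $K$, with $\mathbb E\|X-X'\|^2\le2\log L$. Convexity of $u_K$ gives

$$\mathbb E\bar u=\mathbb Eu_K(X')\ge\mathbb Eu+\mathbb E\langle\nabla u(X),X'-X\rangle.$$

Since $X$ and $X'$ have the same law,

$$\mathbb E\langle T_0(X),X-X'\rangle=\tfrac12\mathbb E\langle A(X-X'),X-X'\rangle.$$

Hence $\mathbb E(u-\bar u)\le\sqrt\kappa\log L+D\sqrt{2\log L}$, and (17) gives $\bar a\le CpL(1+D)$.

For the softmax, convexity gives, for almost every $x$ and all $y$,

$$u(y)\ge u(x)+\sum_k\omega_k(x)\{u_k(y)-u_k(x)\}\ge u(x)+\langle\nabla u(x),y-x\rangle .$$

Let $\bar u(y)$ be the average of the middle expression over $x\sim\mu$. Then $\bar u\le u$ and $\mathbb E(u-\bar u)\le\mathbb E\langle\nabla u,X\rangle\le Cp$. Thus $\bar a\le Cp^2$.

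Define a threshold $r(x)\ge0$ by

$$e^{r(x)^2/4}=1+\frac Lp\sum_k\omega_k(x)a_k.$$

Jensen's inequality gives $\mathbb Er\le2\sqrt{\log(1+L\bar a/p)}$. Consequently,

$$\mathbb Er\le C\big(\sqrt{\log(2L)}+\sqrt D\big)\ \ \text{(hard maximum)},\qquad\mathbb Er\le C\sqrt{\log(2Lp)}\ \ \text{(softmax)}.\tag{18}$$

We now estimate (16), omitting indices with $a_k=0$. The conditional mean

$$\bar g_{kj}(t)=\mathbb E[g_{kj}\mid\langle\alpha_{kj},X\rangle=t]$$

is centered and $1$-Lipschitz, so $|\bar g_{kj}(t)|\le|t|+1$. Put $z_{kj}=|g_{kj}-\bar g_{kj}(\langle\alpha_{kj},\cdot\rangle)|$. Gaussian concentration within each hyperplane gives

$$\mathbb E\big[z_{kj}e^{z_{kj}^2/4}\,\big|\,\langle\alpha_{kj},X\rangle\big]\le C.$$

As $f''_{kj}$ depends only on $\langle\alpha_{kj},X\rangle$, the function

$$Y=\frac pL\sum_k\frac1{a_k}\sum_jf''_{kj}\,z_{kj}e^{z_{kj}^2/4}$$

satisfies $\mathbb EY\le Cp$.

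For $z\ge0$ we have $z\le r+ze^{(z^2-r^2)/4}$. The definition of $r$ also gives $\omega_ke^{-r^2/4}\le p/(La_k)$. Applying Cauchy–Schwarz to $\sum\omega_kf''_{kj}|\langle\alpha_{kj},x\rangle|$, we get

$$\beta^{-1}|\langle\tau,H_0\rangle|\le\sqrt{\operatorname{tr}H\cdot x^\top Hx}+(1+r)\operatorname{tr}H+Y .$$

Where $r>2\sqrt p$, use (14) instead. This allows us to replace $r$ in the display by $\min(r,2\sqrt p)+\chi_0$. By (13),

$$\min(r,2\sqrt p)\operatorname{tr}H\le C(pr+\sqrt p\,B).$$

Taking expectations and using (11) and (12) yields

$$|\mathbb E\langle\tau,H_0\rangle|\le C\Gamma\big(\sqrt D+\mathbb Er\big)+C\Delta .$$

Insert this and (18) into (15) and (10). Young's inequality gives $C\Gamma\sqrt D\le D^2/(4\kappa)+C'\Gamma^{4/3}$, which proves (b) for both classes.

**Part 4: Bound (c).** Here $H=H_0$. By (8),

$$|\mathbb E\langle R-R_2,\nabla u\rangle|\le CDp^{3/2}/n\le D^2/(4\kappa)+Cp^3/n^2.\tag{19}$$

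Now let $\tau(x)=\frac12(\mathbb E\nabla^2R)[\cdot,\cdot,x]$. This field is linear and $\beta$-Lipschitz, and $\partial^*\tau=R_2$. Thus (15) applies, and $\alpha_{kj}^\top\tau(x)\alpha_{kj}=\beta\langle v_{kj},x\rangle$ for vectors with $\|v_{kj}\|\le1$.

We claim that some finite partition $\mathcal F$ of $\mathbb R^p$, with $\widehat X=\mathbb E[X\mid\mathcal F]$, satisfies

$$\mathbb E\|\widehat X\|^2\le4\log L,\qquad\mathbb E\max_j|\langle v_{Kj},X-\widehat X\rangle|\le2\sqrt{\log(2M)}.\tag{20}$$

The argument is an energy increment as in [10]; see [9] for related decompositions.

Let $\mathcal F_0$ be generated by $K$. Given $\mathcal F_i$, put $X_i=\mathbb E[X\mid\mathcal F_i]$ and $h_i=\mathbb E\max_j|\langle v_{Kj},X-X_i\rangle|$. Obtain $\mathcal F_{i+1}$ by also recording an index and a sign that attain this maximum. The selected signed vector is $\mathcal F_{i+1}$-measurable, so

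$$h_i^2\le\mathbb E\|X_{i+1}-X_i\|^2.$$

By (6), every set $\Omega$ of positive measure satisfies $\|\mathbb E[X\mid\Omega]\|^2\le2\log(1/\mu(\Omega))$. Since $\mathcal F_N$ has at most $L(2M)^N$ cells, orthogonality of martingale increments gives

$$\sum_{i<N}h_i^2\le\mathbb E\|X_N\|^2\le2\log L+2N\log(2M).$$

Take $N=1+\lfloor\log L/\log(2M)\rfloor$. Some $i<N$ then has $h_i^2\le4\log(2M)$, and $\mathcal F_i$ has at most $L^2$ cells. This proves (20).

Since $\tau$ is centered, $\mathbb E\langle\tau,H\rangle=\mathbb E\langle\tau,H-A\rangle$. On $\{B>p\}$ we have $\operatorname{tr}H+\operatorname{tr}A\le CB$. By (14) and (11), this event contributes at most $C\Delta$.

On $\{B\le p\}$ we have $\operatorname{tr}H\le Cp$, and the nuclear norm of $H-A$ is at most $C\sqrt{pB}$. To see the latter, apply $|t-1|\le C(\sqrt{\phi(t)}+\phi(t))$, with $\phi(t)=t-1-\log t$, to the eigenvalues of $A^{-1/2}HA^{-1/2}$. On this event, write

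$$\langle\tau(X),H-A\rangle=\langle\tau(X-\widehat X),H\rangle-\langle\tau(X-\widehat X),A\rangle+\langle\tau(\widehat X),H-A\rangle .$$

By (20), the first term contributes at most $C\Gamma\sqrt{\log(2M)}$. The second contributes at most $C\Gamma$, because $x\mapsto\langle\tau(x),A\rangle$ is a fixed linear functional of norm at most $C\Gamma$. The third contributes at most

$$C\beta\sqrt p\,\big(\mathbb E\|\widehat X\|^2\,\mathbb EB\big)^{1/2}\le\tfrac12\mathbb EB+C\frac pn\log L .$$

Combining these estimates with (10), (15) and (19) proves (c). In the original coordinates $D^2=n\|\nabla u-T_{\rm aff}\|_\mu^2$, so the theorem follows. ∎

### A.4 Proof of Theorem 2

Constants may now depend on $\delta$. By Lemma 1 and (4), $\|S\|_F^2$ is at least a fixed positive multiple of $\Gamma^2$. Set

$$\lambda=\min\big\{\tfrac19\sqrt{\log M},\ c_2\Gamma^{1/3}\big\},$$

where $c_2\le1$ will be chosen below. Then $\lambda^2\le\sqrt p$. Once $c_2$ is fixed, decreasing $c$ in (4) makes $p$ and $\Gamma$ large, so that $\lambda$ exceeds any prescribed constant.

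**Part 1: The directions.** Put $U=-\sqrt n\,S/\kappa$, so that $\|U\|\le1$. Let $\xi_1,\xi_2$ be independent and uniform on $\{\pm p^{-1/2}\}^p$, and set

$$\xi_3=U[\xi_1,\xi_2,\cdot],\qquad\alpha=\xi_1+\xi_2+\xi_3 .$$

Then $\|\alpha\|\le3$. Each $\xi_i$ satisfies $\mathbb Ee^{\langle y,\xi_i\rangle}\le e^{\|y\|^2/(2p)}$; for $\xi_3$, condition on $\xi_2$. Hölder's inequality gives

$$\mathbb Ee^{\langle y,\alpha\rangle}\le e^{9\|y\|^2/(2p)},\qquad\Lambda:=p\,\mathbb E\alpha\alpha^\top\preceq9I.\tag{21}$$

Changing the sign of $\xi_1$ or $\xi_2$ also changes the sign of $\xi_3$. In the expansion of $\mathbb E\alpha^{\otimes3}$, only the six terms containing each $\xi_i$ once can therefore survive. Hence

$$\mathbb E\alpha^{\otimes3}=6U/p^2.\tag{22}$$

**Part 2: Exponential units.** Define

$$v_\alpha(x)=p\lambda^{-2}\exp\big(\lambda\langle\alpha,x\rangle-\lambda^2\|\alpha\|^2/2\big),\qquad v=\mathbb E_\alpha v_\alpha .$$

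A Gaussian shift gives $\mathbb E\langle R,\nabla v_\alpha\rangle=(p/\lambda)h(\lambda)$, where $h(t)=\langle\alpha,\mathbb E_XR(X+t\alpha)\rangle$. We have

$$h(0)=h'(0)=0,\qquad h''(0)=S[\alpha,A\alpha,A\alpha],\qquad|h'''|\le C/n.$$

In an eigenbasis of $A$, (22) gives

$$\mathbb E_\alpha h''(0)=-\frac{6\sqrt n}{\kappa p^2}\sum_{i,j,l}S_{ijl}^2A_{jj}A_{ll}\le-\frac{6\sqrt n}{\kappa^2p^2}\|S\|_F^2 .$$

Taylor's formula then yields a constant $c_1>0$ with

$$\mathbb E\langle R,\nabla v\rangle\le-c_1\lambda\Gamma+C\lambda^2.\tag{23}$$

Let $q=\langle\alpha,\alpha'\rangle$, where $\alpha'$ is an independent copy of $\alpha$. By (22), $\mathbb Eq^3=\|\mathbb E\alpha^{\otimes3}\|_F^2\le36/p^2$. By (21), $\sqrt p\,q$ is sub-Gaussian with an absolute constant. Since $\mathbb E\nabla^2v=\Lambda$ and $\lambda^2\le\sqrt p$, integrating first over $X$ gives

$$\|\nabla^2v-\Lambda\|_\mu^2=p^2\,\mathbb E\big[q^2(e^{\lambda^2q}-1)\big]\le p^2\lambda^2\,\mathbb Eq^3+p^2\lambda^4\,\mathbb E\big[q^4e^{\lambda^2|q|}\big]\le C\lambda^4.\tag{24}$$

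**Part 3: Finitely many tanh units.** We use Maurey's sampling argument, as in [3]. Let $N=\lceil M/2\rceil$ and $v_N=N^{-1}\sum_{j\le N}v_{\alpha_j}$, with independent copies $\alpha_j$ of $\alpha$. The expected value of $\|\nabla^2v_N-\nabla^2v\|_\mu^2$ is at most $81p^2e^{9\lambda^2}/N$. Fix a realization that satisfies this bound.

Put $\epsilon=1/(18\sqrt\kappa)$, and define

$$y_j=\frac{\epsilon\,v_{\alpha_j}}{N\sqrt n},\qquad\tilde v=\sqrt n\sum_{j\le N}\log(1+y_j).$$

After rescaling, a tanh unit has the form $\sqrt n\log\cosh(\langle\alpha,x\rangle+w)$. The identity $\log(1+e^t)=\log\cosh(t/2)+t/2+\log2$ shows that $\tilde v$ is a sum of $N$ such units and an affine function.

Since $0\le y-y/(1+y)^2\le2y^2$ for $y\ge0$,

$$\|\nabla^2\tilde v-\epsilon\nabla^2v_N\|_\mu\le18\sqrt n\,\lambda^2\sum_j\|y_j^2\|_\mu\le18p^2e^{27\lambda^2}/N .$$

We have $p^2\le M^{2/3}$ and $e^{27\lambda^2}\le M^{1/3}$. Therefore

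$$\|\nabla^2\tilde v-\epsilon\nabla^2v\|_\mu\le C.\tag{25}$$

Let $\tilde u(x)=\frac12x^\top(A-\epsilon\Lambda)x+\tilde v(x)+\langle b,x\rangle$, with $b$ chosen so that $F=\nabla\tilde u-T_0$ is centered. By (21), (24) and (25),

$$J_F=\nabla^2\tilde v-\epsilon\Lambda\succeq-A/2,\qquad\|J_F\|_\mu\le C\lambda^2.$$

By (7), (25) and the Poincaré inequality, $\mathbb E\langle R,F\rangle\le\epsilon\,\mathbb E\langle R,\nabla v\rangle+C\Gamma$. Lemma 2 and (23) now give

$$G(\tilde u)\ge\epsilon c_1\lambda\Gamma-C\lambda^4-C\Gamma.\tag{26}$$

It remains to replace the quadratic term. In orthonormal coordinates it equals $\sum_id_ix_i^2/2$, with $0<d_i\le\sqrt\kappa$. Let $\zeta=\lfloor p^2/2\rfloor\sqrt n$, and form $u$ by replacing the $i$th summand with $\zeta\log\cosh(x_i\sqrt{d_i/\zeta})$. This uses at most $p^3/2\le M/2$ further units, so $u/\sqrt n\in\mathcal U^{\tanh}_{1,M}$.

The inequalities $\cosh t\le e^{t^2/2}$ and $|t-\tanh t|\le|t|^3/3$ give

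$$\nabla^2u\succeq e^{-\sqrt\kappa\|x\|^2/\zeta}\,\nabla^2\tilde u,\qquad\|\nabla u-\nabla\tilde u\|_\mu\le C\sqrt p/\zeta .$$

The log-determinant term of the objective therefore increases by at most $\sqrt\kappa\,p^2/\zeta\le C$. The term involving $V$ also increases by at most $C$, since $\nabla^2V\preceq\kappa I$ and $\|\nabla V(\nabla\tilde u)\|_\mu\le C\sqrt p$. Thus (26) holds for $u$, with a larger $C$.

Choose $c_2$ so that $C\lambda^4\le\epsilon c_1\lambda\Gamma/2$. Then choose $c$ in (4) so that $C\le\epsilon c_1\lambda/4$. We obtain $G(u)\ge\epsilon c_1\lambda\Gamma/4$. ∎

### A.5 Proof of Theorem 3

With $\bar Z$ the sample mean, we may take

$$\ell(\theta)=\tfrac12\|\theta-\bar Z\|^2+\tfrac1{2n}\|\theta\|^2+\varepsilon\langle\theta-\bar Z,g(\theta)\rangle+\tfrac{\varepsilon^2}2\|g(\theta)\|^2 .$$

The map $g$ vanishes outside the ball of radius $2$. By the product and chain rules, its derivatives up to order four have operator norms bounded in terms of $\psi$ alone. Choose $\varepsilon\le1$ so that, whenever $\|\bar Z\|\le1$, the sum of the last two terms has derivatives of orders two to four bounded by $1/2$. The posterior is then $3$-regular.

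At the origin, $\nabla V(0)=-\sqrt n\,\bar Z$ and $\nabla^3V(0)=6\varepsilon\,\Xi/\sqrt n$. Strong convexity and the first-order conditions give

$$\tfrac13\|T_0\|_\mu^2\le\mathbb E\langle\nabla V(T_0)-\nabla V(0),T_0\rangle=p+\sqrt n\,\langle\bar Z,m\rangle .$$

Hence $\|T_0\|_\mu\le C(\sqrt p+\sqrt n\|\bar Z\|)$. Since $\|S-\nabla^3V(0)\|\le3\|T_0\|_\mu/n$,

$$\|S\|_F\ge\Gamma\big(6\varepsilon\rho-C\sqrt{p/n}-C\|\bar Z\|\big).$$

If $\theta_0$ is the true parameter, then $\bar Z$ is Gaussian with covariance $I/n$ and a mean of norm at most $2\|\theta_0\|$. With probability at least $1-e^{-cn}$, it satisfies $\|\bar Z\|\le2c+\sqrt c+\sqrt{2c}$. For small $c$, this gives $\|\bar Z\|\le1$ and $\|S\|_F\ge\varepsilon\rho\Gamma$. Lemma 1 proves the first assertion.

For the second, let $\Xi_0$ be a symmetric tensor of otherwise independent signs, so that $\|\Xi_0\|_F=p^{3/2}$. For unit vectors $x,y,z$, the quantity $\Xi_0[x,y,z]$ is a Rademacher sum whose squared coefficients total at most $6$. Its absolute value exceeds $t$ with probability at most $2e^{-t^2/12}$.

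Take a $1/6$-net of the sphere with at most $13^p$ points. The norm $\|\Xi_0\|$ is at most twice the maximum over triples from this net. A union bound gives $\|\Xi_0\|\le C_0\sqrt p$ with probability at least $1-e^{-p}$, for an absolute constant $C_0$. Set $\rho=1/C_0$ and $\Xi=\rho\,\Xi_0/\sqrt p$. ∎

### A.6 Proofs of Corollaries 1 and 2

The first part of Corollary 1 combines Theorem 2 with bounds (a) and (b). In the second part, $G(u)\ge\delta\Gamma^2/2$. Under (4) with $c$ small, each of $\Gamma$, $\Gamma^{4/3}$ and $p^3/n^2$ is an arbitrarily small multiple of $\Gamma^2$. Bound (b) then forces $\log L\ge c\Gamma^2$. Bound (c) forces $\log M\ge c\Gamma^2$ or $(p/n)\log L\ge c\Gamma^2$, and the latter means $\log L\ge cp$.

For Corollary 2, we work in rescaled coordinates. In each of the three cases, Theorem 1 gives $G(\widehat u)=o(\Gamma^2)$ and $D=o(\Gamma)$. The first limit follows. By the HWI inequality and (7),

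$$\|T^*-T_0\|_\mu\ge W_2\big((T_0)_\#\mu,\pi\big)\ge\mathcal E_{\rm aff}/\|R\|_\mu\ge c\Gamma,\tag{27}$$

which proves the second limit.

For the third, suppose that $\eta=1-d_{\rm TV}(\widehat T_\#\mu,\pi)$ is positive. Let $\nu$ be the common part of the two distributions, divided by $\eta$. Then $\nu\le\pi/\eta$, and $\nu=\widehat T_\#\mu'$ for a probability measure $\mu'\le\mu/\eta$.

Talagrand's inequality bounds both $W_2(\nu,\pi)$ and $W_2((T_0)_\#\mu',(T_0)_\#\mu)$ by $\sqrt{2\kappa\log(1/\eta)}$. Moreover, $W_2(\nu,(T_0)_\#\mu')\le D/\sqrt\eta$. The triangle inequality and (27) give

$$c\Gamma\le(D+C)/\sqrt\eta.$$

Thus $\eta\le C(1+D)^2/\Gamma^2\to0$. ∎
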